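\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\Large\bfseries Bayesian inference for the period of a Poisson process:\\ histogram priors freeze at the wrong frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonparametric Bayesian inference for a periodic Poisson intensity whose period is unknown. If the process is observed for a time $n$, the efficient rate for the frequency is $n^{-3/2}$. The classical Bayesian method, due to Gregory and Loredo, uses a histogram prior with a random phase and a random number of bins. We prove that when the number of bins is free to grow, this method fails for every positive, nonconstant, three times continuously differentiable intensity. The posterior standard deviation of the frequency is at most $n^{-5/3+o(1)}$, while the posterior sits at distance $n^{-13/9+o(1)}$ from the truth. Credible intervals therefore have asymptotic coverage zero. A general theorem gives the exact error exponent under an arbitrary prior on a wide range of bin numbers, and shows that no such prior improves on $13/9$. The failure is caused by the jumps. With continuous splines, including a periodic version of the free-knot prior of Belitser, Serra and van Zanten, the posterior is efficient and its credible intervals have the right coverage.
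\end{abstract}

\section{Introduction}

Poisson processes with a periodic intensity describe arrivals at service systems, photons from pulsars and many other streams of events. Belitser, Serra and van Zanten (2015) showed that spline priors recover such an intensity at the optimal rate, up to a logarithm, when the period is known. Similar results are available for Gaussian priors (Kirichenko and van Zanten, 2015) and for histogram priors (Gugushvili et al., 2018). Often the period is not known and is itself the main object of interest. It is then natural to give it a prior as well and to report a credible interval. We ask whether that interval can be trusted.

There are good reasons to expect so. A frequency can be estimated at rate $n^{-3/2}$ from a record of length $n$; see Vere-Jones (1982) for a parametric Poisson model. In white noise and regression, not knowing the shape of the signal causes no loss of information (Golubev, 1988; Hall, Reimann and Rice, 2000; Castillo, 2007). Semiparametric period estimation for Poisson processes is studied by Belitser, Serra and van Zanten (2013). On the Bayesian side, Castillo (2012a) proved Bernstein--von Mises theorems for semiparametric models, including a shift model, and Serra (2026) recently obtained one for a frequency at rate $n^{-3/2}$.

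The best-known Bayesian method for event times with unknown period and shape is that of Gregory and Loredo (1992); see Loredo (2012) for a review. It models the shape by a step function on $m$ equal bins, and integrates out the heights, the phase and $m$. To our knowledge the frequentist behaviour of the resulting posterior for the frequency has not been determined.

We show that this posterior freezes. It collapses onto an interval much shorter than $n^{-3/2}$, at a random distance from the truth much larger than $n^{-3/2}$. We find the exact exponent of that distance. Familiar failures of the semiparametric Bernstein--von Mises theorem come from a bias induced by the prior (Castillo, 2012b; Castillo and Rousseau, 2015). Here the mean of the log marginal likelihood peaks at the right place, and the error comes from the roughness of its random part.

The closest earlier results concern cube-root asymptotics (Kim and Pollard, 1990), in particular the fit of a single step to a smooth curve (B\"uhlmann and Yu, 2002; Banerjee and McKeague, 2007) and quasi-posteriors for such criteria (Jun, Pinkse and Wan, 2015). Those analyses expand around the best parameter of a fixed model. In our problem the number of steps diverges, the model approximates the truth arbitrarily well, and the phase and the exact number of bins are selected by the noise. There is no deterministic point around which to expand, and we use two coupling arguments instead.

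Section \ref{sec:model} describes the model and the priors. The results are in Section \ref{sec:theory}, followed by some remarks in Section \ref{sec:con}. All proofs are in the appendix.

\section{Intensity smoothing with an unknown period}\label{sec:model}

\subsection{Data and statistical model}

We observe a Poisson process $N$ on $\TT=[-n/2,n/2]$ with intensity $t\mapsto\lambda(\omega t)$, where the shape $\lambda$ is $1$-periodic and $\omega$ is the frequency. Up to a constant, the log-likelihood is
\[
L(\lambda,\omega)=\int_\TT\log\lambda(\omega t)\,dN_t-\int_\TT\lambda(\omega t)\,dt .
\]
The frequency ranges over $\Omega=[\omega_-,\omega_+]$ with $0<\omega_-<\omega_+<2\omega_-$. This excludes multiples of the period.

Throughout, the true frequency $\omega_0$ is interior to $\Omega$. The true shape $\lambda_0$ has smallest period $1$, is $k$ times continuously differentiable for some $k\ge3$, and satisfies $0<M_1<\lambda_0<M_2$. Write
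\[
I=\int_0^1\frac{\lambda_0'(x)^2}{\lambda_0(x)}\,dx,\qquad \sigma_n^2=\frac{12}{n^3I}.
\]
To first order, $\sigma_n^2$ is the inverse Fisher information for $\omega$ when the shape is known.

\subsection{Priors on the frequency and the shape}\label{sec:prior}

The frequency has a continuous positive prior density on $\Omega$. Independently of it, we draw a periodic spline of order $q\ge1$ as follows.
\begin{enumerate}
\item Draw the number of knots $m>q$ with probabilities $\pi_m$.
\item Place $m$ knots on the circle. They are either equally spaced (\emph{equal knots}), or a uniformly chosen subset of a regular grid of $m^2$ points (\emph{free knots}).
\item Draw the B-spline coefficients $\theta_1,\dots,\theta_m$ independently from $U[M_1,M_2]$.
\item Shift the spline by a uniform phase $\phi$.
\end{enumerate}
With free knots this is a periodic version of the prior of Belitser, Serra and van Zanten (2015). Because of step 4, the choice of time origin is immaterial.

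By a \emph{histogram prior} we mean the case $q=1$ with equal knots. In this case we also allow step 3 to be replaced by the choice of Gregory and Loredo, $\theta_j=AmP_j$, where $A\sim U[0,M_2]$ and $(P_1,\dots,P_m)$ is independent of $A$ and uniform on the simplex.

\subsection{Posterior inference}\label{sec:post}

Under a histogram prior the heights can be integrated out. Let $N_j$ be the number of events with $\omega t+\phi\in[j/m,(j+1)/m)$ modulo $1$. For given $m$, the posterior density of $(\phi,\omega)$ is essentially proportional to $\prod_jN_j!$, which is what makes the method convenient.

The following heuristic explains the exponents below. Put $\delta=n\log(\omega/\omega_0)$. A small change of $\delta$ by $d$ carries about $nmd$ events across a bin boundary. Each of them changes $\sum_j\log N_j!$ by a jump of the log histogram, which is of order $1/m+\sqrt{m/n}$. So the log posterior should fluctuate like a Brownian motion with variance $v_n(m)d$, until $d$ reaches the bin width, where
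\[
v_n(m)=\frac nm+m^2 .
\]
Its drift is of order $-n\delta^2$. Drift and fluctuation balance at the positive solution $r=r_n(m)$ of
\begin{equation}\label{eq:r}
nr^2=\sqrt{v_n(m)\,(r\wedge m^{-1})},
\end{equation}
whereas the highest peak should have width $1/v_n(m)$. One might hope that averaging over $\phi$ and $m$ smooths these peaks away. Our theorems show that it does not.

\section{Theoretical results}\label{sec:theory}

\subsection{Exact rates for general priors on the number of bins}

Call $m$ \emph{admissible} if $(n/\log^2n)^{1/k}\le m\le\sqrt n$. Let $\hat\omega_n$ and $s_n$ be the posterior mean and standard deviation of $\omega$.

\begin{theorem}[Error of histogram posteriors]\label{thm:gen}
Consider a histogram prior with arbitrary weights $\pi_m$, possibly depending on $n$, supported on the admissible integers. For every $\eps>0$, with probability tending to one,
\[
\Pi\Big(n^{-\eps}r_n(m)\le n|\omega-\omega_0|\le n^{\eps}r_n(m)\ \Big|\ N\Big)\ge1-\exp(-n^{1/10}),
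\]
and the posterior density of $\omega$ at $\omega_0$ is at most $\exp(-n^{1/10})$. If the weights are concentrated on a single $m$, then also $s_n\le n^{\eps-1}/v_n(m)$ with probability tending to one.
\end{theorem}

The proof is in Appendix \ref{sec:p1}. Solving \eqref{eq:r} for $m\asymp n^\beta$ gives
\[
r_n(m)\asymp\begin{cases}
n^{-(1+\beta)/3}, & 0<\beta\le1/3,\\
n^{-2(1-\beta)/3}, & 1/3\le\beta\le2/5,\\
n^{-(2-\beta)/4}, & 2/5\le\beta\le1/2.
\end{cases}
\]
For every $m$ we have $r_n(m)\ge n^{-4/9}$. Hence no choice of admissible weights brings the posterior closer to $\omega_0$ than $n^{-13/9-\eps}$, even if the choice uses knowledge of $\lambda_0$. With fewer than $n^{1/3}$ bins the jumps due to the signal are too large, and with more bins the jumps due to the noise are.

The theorem also implies that highest posterior density sets of any fixed level $1-a$ have coverage tending to zero. Indeed, the posterior density is at least $a/|\Omega|$ on such a set.

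\subsection{Freezing of the hierarchical histogram posterior}

We now let the data choose the number of bins under the usual priors.

\begin{theorem}[Freezing at the wrong frequency]\label{thm:hist}
Consider a histogram prior in which $m$ is Poisson or geometric, conditioned on $m\ge2$, or is uniform on $\{2,\dots,m_{\max}\}$ with $n^{1/3}\le m_{\max}\le n^{1/2}$. For every $\eps>0$, with probability tending to one,
\[
s_n\le n^{-5/3+\eps}\qquad\text{and}\qquad n^{-13/9-\eps}\le|\hat\omega_n-\omega_0|\le n^{-13/9+\eps}.
\]
Equal-tailed credible intervals and highest posterior density sets of any fixed level have coverage tending to zero. So does the inflated interval $\hat\omega_n\pm n^{2/9-\eps}s_n$.
\end{theorem}

The proof is in Appendix \ref{sec:p2}. Since $13/9<3/2<5/3$, the posterior claims more precision than the Fisher bound allows and delivers polynomially less. No special construction of $\lambda_0$ is involved. The theorem applies to every shape satisfying our standing assumptions, for instance a constant plus a sinusoid.

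\subsection{Continuous splines}

The next result identifies the jumps as the cause of the failure. It is of the same kind as the Bernstein--von Mises theorems cited in the introduction, and its proof, in Appendix \ref{sec:p3}, follows standard lines.

\begin{theorem}[Bernstein--von Mises theorem for spline priors]\label{thm:bvm}
Let $m$ be Poisson or geometric, conditioned on $m>q$. Take equal knots with $q\ge2$, or free knots with $q\ge3$. There are random variables $Z_n$, converging in law to $N(0,1)$, such that
\[
\big\|\Pi(\omega\in\cdot\mid N)-N(\omega_0+\sigma_nZ_n,\sigma_n^2)\big\|_{TV}\to0
\]
in probability. In particular, equal-tailed credible intervals have asymptotically their nominal coverage and the efficient length.
\end{theorem}

For equal knots and these priors on $m$, credible intervals for the frequency are thus asymptotically valid if and only if $q\ge2$.

\section{Concluding remarks}\label{sec:con}

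A prior that is adequate for smoothing an intensity can be badly miscalibrated for its period. For the histogram prior the loss of accuracy, a factor $n^{1/18+o(1)}$, grows slowly. The more serious defect is that the reported uncertainty is too small by a factor of at least $n^{2/9-o(1)}$. Joining the heights by straight lines removes both defects.

Some questions are left open. We determine the error exponent, but not the logarithmic factors or a limit law. We do not treat a bounded number of bins, as in the original applications of Gregory and Loredo; the formal limit $\beta\to0$ gives the cube-root rate $n^{-4/3}$ there. Nor do we treat step functions with free knots, whose jumps can move separately.

\appendix

\section{Proofs}

\subsection{Preliminaries}

By rescaling time we take $\omega_0=1$. This changes $n$, $M_1$ and $M_2$ by constant factors, which does not affect the arguments. Write $\omega=e^{\delta/n}$, so that $n|\omega-1|\asymp|\delta|$, and put $\bar\delta=|\delta|\wedge1$. Let $g_0=\log\lambda_0$, $L_0=L(\lambda_0,1)$ and
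\[
W(\psi)=\int_\TT\psi\,(dN-\lambda_0\,dt).
\]
The number of events is $|N|$, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $X\prec y$, or $X=O_\prec(y)$, if for every $a>0$ we have $|X|\le n^ay$ w.o.p. Such bounds will be uniform in all parameters, so polynomially many of them hold simultaneously.

Bernstein's inequality for Poisson processes reads
\begin{equation}\label{eq:bern}
\PP(|W(\psi)|>x)\le2\exp\Big(-\frac{x^2}{2\int_\TT\psi^2\lambda_0+x\|\psi\|_\infty}\Big).
\end{equation}
Thus $W(\psi)\prec(\int_\TT\psi^2\lambda_0)^{1/2}+\|\psi\|_\infty$, and likewise for any other intensity. Next, let $X_1,\dots,X_m$, with $m\le n$, be centred variables with polynomially bounded second moments. Suppose they can be split into a bounded number of families, each consisting of independent variables. Truncation and Hoeffding's inequality give, for $y\ge1/n$,
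\begin{equation}\label{eq:hoef}
X_j\prec y\ \text{ for all }j\quad\Longrightarrow\quad\sum_jX_j\prec y\sqrt m .
\end{equation}

Finally, suppose $|\delta|\lesssim1$. Then $\lambda_0(t)=\lambda_0(\omega t-\delta t/n)+O(1/n)$ on $\TT$. If $F(x,s)$ is $1$-periodic in $x$ and $|F|+|\partial_sF|\le B(x)$, then cutting $\TT$ into intervals of length $1/\omega$ gives
\begin{equation}\label{eq:avg}
\int_\TT F(\omega t,t/n)\,dt=n\int_0^1\!\int_{-1/2}^{1/2}F(x,s)\,ds\,dx+O\Big(\int_0^1B\Big).
\end{equation}

\begin{lemma}\label{lem:id}
For large $n$, all $\omega\in\Omega$ and all $1$-periodic $\lambda$ with $0\le\lambda\le2M_2$,
\[
\int_\TT(\lambda(\omega t)-\lambda_0(t))^2dt\ge cn\big(\bar\delta^2+\|\lambda-\lambda_0\|_2^2\big)-C .
\]
\end{lemma}

\begin{proof}
We may assume that the left side is at most a small multiple of $n$. As $\lambda_0$ has smallest period $1$, there are finitely many positive integers $j$, with greatest common divisor $1$, whose Fourier coefficients $\hat\lambda_0(j)$ are nonzero. For each of them, with $\operatorname{sinc}x=\sin(x)/x$, the quantity
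\[
\frac1n\int_\TT\lambda(\omega t)e^{-2\pi ijt}dt=\sum_l\hat\lambda(l)\operatorname{sinc}(\pi n(l\omega-j))
\]
has modulus at least $|\hat\lambda_0(j)|/2$. Let $l_j$ be an integer nearest to $j/\omega$. By Cauchy--Schwarz the terms $l\ne l_j$ sum to $O(1/n)$, so $|l_j\omega-j|\lesssim1/n$. An integer combination gives $|l\omega-1|\lesssim1/n$ for some integer $l$. Since $\Omega$ is a compact subset of $(1/2,2)$, we get $l=1$ and $|\delta|\lesssim1$.

By \eqref{eq:avg}, the left side now equals $n\iint(\lambda(x)-\lambda_0(x-\delta s))^2ds\,dx+O(1)$. Looking at the $j$th Fourier coefficient in $x$ shows that the double integral is at least $|\hat\lambda_0(j)|^2(1-\operatorname{sinc}^2(\pi j\delta))\gtrsim\delta^2$. It is also at least $\frac12\|\lambda-\lambda_0\|_2^2-C\delta^2$. A convex combination of the two bounds completes the proof.
\end{proof}

\subsection{The marginal likelihood of a histogram}

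Let $z=(m,\phi,\delta)$ with $m\le\sqrt n$, and put $h=1/m$. The \emph{boundaries} of $z$ are the times $t_l=(lh-\phi)/\omega$, $l\in\ZZ$. \emph{Bin} $j$ is the union of the sets $[t_l,t_{l+1})\cap\TT$ over $l\equiv j$ modulo $m$. Its length is $\tau_j=nh(1+O(1/n))$. Its count $N_j$ has mean $\mu_j\asymp nh$, and we put $\xi_j=N_j-\mu_j$.

Changing $\phi$ by $h$ only relabels the bins, so we take $\phi$ modulo $h$. Set $d(z,z')=|\delta-\delta'|+\operatorname{dist}(\phi-\phi',h\ZZ)$ if $m=m'$, and $d(z,z')=\infty$ otherwise. When $m=m'$ we label the bins so that $|\phi-\phi'|\le h/2$. Then
\begin{equation}\label{eq:aff}
t_l'-t_l=a_0+a_1t_l/n,\qquad a_0=(\phi-\phi')/\omega',\qquad |a_0|+|a_1|\asymp d(z,z').
\end{equation}

For a constant $\kappa_0$ determined below, define
\[
\ell(z)=\log\pi_m+\kappa_0m-(|N|+m)\log(nh)+\sum_j\log N_j!-L_0 .
\]
A net of spacing $n^{-10}$ in $(\phi,\delta)$ has polynomial size. For each of its points, the number of events within $n^{-9}$ of a boundary is $O_\prec(1)$. Hence the counts, and also $\ell$, vary by $O_\prec(1)$ within a cell of the net. Bounds on these quantities that we prove for fixed $z$ therefore hold for all $z$ simultaneously.

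We claim that $\pi_m$ times the integral of $e^{L-L_0}$ over the heights equals $\exp(\ell(z)+O_\prec(1))$. For uniform heights, bin $j$ contributes $N_j!\,\tau_j^{-N_j-1}/(M_2-M_1)$ times the probability that a $\mathrm{Gamma}(N_j+1,\tau_j)$ variable lies in $[M_1,M_2]$. That probability is $1-O(e^{-c\sqrt n})$ w.o.p. For the heights of Gregory and Loredo, $\sum_j\theta_j\tau_j=An+O(1)$. The gamma and Dirichlet integrals then show that the integral of $e^L$ is, w.o.p.,
\[
e^{O(1)}\,n^{-1}(nh)^{-|N|}\binom{|N|+m-1}{m-1}^{-1}\prod_jN_j! .
\]
As $m\le\sqrt n$, the logarithm of the binomial coefficient is $m\log(nh)+m(1+\log\int_0^1\lambda_0)+O_\prec(1)$. This proves the claim, with a suitable $\kappa_0$ in each case.

Bounding the denominator in Bayes' formula by the contribution of one cell, we obtain, simultaneously for all sets $S$ of points with $m\le\sqrt n$,
\begin{equation}\label{eq:post}
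\Pi(S\mid N)\le\exp\Big(\sup_S\ell-\sup\ell+O_\prec(1)\Big).
\end{equation}
The contribution of $S\subset\{\delta=0\}$ to the posterior density of $\omega$ at $1$ obeys the same bound.

Let $f_z$ equal $\mu_j/(nh)$ on bin $j$, and put $g_z=\log f_z$ and $K(z)=\int_\TT\lambda_0(g_0-g_z)$. Since $\int_\TT f_z=\int_\TT\lambda_0+O(1)$,
\begin{equation}\label{eq:K}
K(z)\ge c\int_\TT(f_z-\lambda_0)^2-C .
\end{equation}
For $|\delta|\le1$, formula \eqref{eq:avg} gives, with $x_j=(j+\frac12)h-\phi$,
\begin{equation}\label{eq:mu}
\frac{\mu_j}{nh}=\Lambda_{\delta,h}(x_j)+O(1/n),\qquad
\Lambda_{\delta,h}(x)=\iint_{[-\frac12,\frac12]^2}\lambda_0(x+\delta s+hs')\,ds\,ds' .
\end{equation}
In particular $|g_z-g_0|\lesssim h+\bar\delta$ for all $z$. We abbreviate $v=v_n(m)$ and $r=r_n(m)$. From \eqref{eq:r},
\begin{equation}\label{eq:rr}
r=(v/n^2)^{1/3}\wedge(vh/n^2)^{1/4},\qquad n^{-4/9}\le r\lesssim n^{-1/3},\qquad v\lesssim n .
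\end{equation}

\begin{lemma}\label{lem:exp}
There is a constant $\kappa$ such that, for $m\le\sqrt n$,
\[
\ell(z)=\log\pi_m-\frac m2\log(nh)+\kappa m+D(z)+G(z)+O_\prec(1),
\]
where $D(z)=-K(z)+O(m)$ is deterministic and
\[
G(z)=W(g_z-g_0)+Q(z),\qquad Q(z)=\sum_j\frac{\xi_j^2-\mu_j}{2\mu_j}\prec\sqrt m .
\]
For admissible $m$ the following also hold.
\begin{enumerate}
\item[(i)] If $|\delta|\le1$, then $D(z)=D_m(\delta)+O_\prec(1)$, where $|D_m'(\delta)|\lesssim n|\delta|$ and $D_m(0)=-nIh^2/24+O(nh^3+1)$. For all $\delta$, $D(z)\le D_m(0)-cn\bar\delta^2+O_\prec(1)$.
\item[(ii)] $G(z)\prec\sqrt{vh}+\sqrt n\,\bar\delta$. If $|\delta|,|\delta'|\le1$ and $d=d(z,z')\le h/10$, then $G(z)-G(z')\prec\sqrt{vd}+1$.
\item[(iii)] For every $a>0$, w.o.p., $\ell(m,\phi,\delta)\le\ell(m,\phi,0)-n^{1/9}$ whenever $|\delta|\ge n^ar$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Stirling's formula,
\[
\log N_j!-N_j\log\mu_j+\mu_j=\tfrac12\log(2\pi e\mu_j)+\frac{\xi_j^2-\mu_j}{2\mu_j}+e_j,\qquad e_j\prec(nh)^{-1/2}.
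\]
The mean of the left side is the entropy of the Poisson law, which is $\frac12\log(2\pi e\mu_j)+O(1/\mu_j)$. So $\EE e_j=O(1/(nh))$, and \eqref{eq:hoef} gives $\sum_je_j\prec m/\sqrt n+m^2/n\lesssim1$. Summing over $j$ yields the expansion, with
\[
D(z)=-K(z)+\frac12\sum_j\log\frac{\mu_j}{nh}-\frac m2\int_0^1g_0 .
\]
The bound on $Q$ follows from \eqref{eq:hoef}.

(i) Let $\Psi(\delta,h)=\int_0^1\Lambda_{\delta,h}\log\Lambda_{\delta,h}$ and $\tilde\Psi(\delta,h)=\int_0^1\log\Lambda_{\delta,h}$. The average of a periodic $C^k$ function over $m$ equally spaced points differs from its integral by $O(h^k)$, and $nh^k\prec1$. By \eqref{eq:mu} the first claim holds with
\[
D_m(\delta)=n\big(\Psi(\delta,h)-\Psi(0,0)\big)+\frac m2\big(\tilde\Psi(\delta,h)-\tilde\Psi(0,0)\big).
\]
Both $\Psi$ and $\tilde\Psi$ are $C^3$ and even in each variable, and
\[
\partial_\delta^2\Psi(0,0)=\partial_h^2\Psi(0,0)=\frac1{12}\int_0^1\lambda_0''g_0=-\frac I{12}.
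\]
This gives the statements about $D_m$, and the last inequality for $|\delta|$ below a small constant. For larger $|\delta|$, Lemma \ref{lem:id} and \eqref{eq:K} give $D(z)\le-cn$, while $D_m(0)=o(n)$.

(ii) The first bound follows from \eqref{eq:bern} and $vh=nh^2+m$. For the second, bin $j$ of $z$ and bin $j$ of $z'$ differ by a set of length $O(nd)$, and $\mu_j'/\mu_j=1+O(d+1/n)$. Hence $|g_z-g_{z'}|\lesssim h$ on a set of length $O(nmd)$, and $|g_z-g_{z'}|\lesssim d+1/n$ elsewhere. So $W(g_z-g_{z'})\prec\sqrt{nhd}+1$.

Also $\xi_j'-\xi_j\prec\sqrt{nd}+1$. The $j$th term of $Q(z)-Q(z')$ is therefore $O_\prec(\sqrt{d/h}+(nh)^{-1/2})$. It is centred and depends only on the events in bins $j-1,j,j+1$ of $z$. By \eqref{eq:hoef}, $Q(z)-Q(z')\prec m\sqrt d+1$.

(iii) We may take $a$ small. By (i) and (ii),
\[
\ell(m,\phi,\delta)-\ell(m,\phi,0)\le-cn\bar\delta^2+O_\prec\Big(\sqrt{v(\bar\delta\wedge h)}+\sqrt n\,\bar\delta+1\Big).
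\]
For $\bar\delta\ge n^ar$ the first term dominates by a power of $n$, because of \eqref{eq:r} and $nr^2\ge n^{1/9}$.
\end{proof}

\subsection{Isolation of the highest peak}

Fix $\eps\in(0,1/(100k))$ and put $R=n^{\eps/100}$ and $\gamma=\eps/1000$. A \emph{block} is a nonempty set $\MM$ of admissible integers with $\pi_m>0$ that is contained in $[m_0,(1+n^{-\gamma})m_0]$, where $m_0=\min\MM$. Over a block, $h$, $v$ and $r$ vary by a factor $1+o(1)$. When they refer to the whole block we evaluate them at $m_0$.

\begin{lemma}\label{lem:iso}
Let $\MM$ be a block, let $n^\eps/v\le w\le n^{-\eps}(r\wedge h)$, and put $H=\sqrt{vw}$. Let $V\subset[-Rr,Rr]$ be a nonempty deterministic union of finitely many intervals, and let $S=\{z:m\in\MM,\ \delta\in V\}$. For large $n$, with probability at least $1-2R^{-1/2}$, there is a $\hat z\in S$ such that
\[
\ell(z)\le\ell(\hat z)-H/R^2\quad\text{for all }z\in S\text{ with }d(z,\hat z)>2w .
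\]
\end{lemma}

For each candidate maximiser we move a few events in a way that favours it over all competitors and barely changes the law of the data. This idea is related to Ta-Shma's (2015) proof of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), and to the perturbation method of Chatterjee (2019).

\begin{proof}
Put $b=(v/(nm_0))^{1/2}\asymp h+(nh)^{-1/2}$ and $\nu=R^{-1}(nm_0w)^{-1/2}$. From \eqref{eq:r}, \eqref{eq:rr} and the range of $w$,
\begin{equation}\label{eq:sc}
H\ge R^{50},\quad mw\lesssim R^{-100},\quad nw\gtrsim R^{100},\quad nrw\le H,\quad b\,\nu nmw\asymp H/R .
\end{equation}

\emph{Step 1: a grid.} Let $\GG$ be a maximal $\eta$-separated subset of $S$, with $\eta=wR^{-6}$. It has polynomial size. Every point of $S$ is within $\eta$ of a point of $\GG$, and by Lemma \ref{lem:exp} their values of $\ell$ differ by
\[
O_\prec\big(\sqrt{v\eta}+nRr\eta+1\big)=O_\prec(H/R^3).
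\]
For $z\in\GG$, let $B_z$ be the event that $z$ maximises $\ell$ on $\GG$. Let $B_z^*$ be the event that it is the unique maximiser and that $\ell(z)-\ell(z')\ge2H/R^2$ for all $z'\in\GG$ with $d(z,z')\ge w$. It suffices to show that
\begin{equation}\label{eq:goal}
\PP(B_z)\le(1+R^{-1/2})\,\PP(B_z^*)+O(n^{-A})\quad\text{for every }A .
\end{equation}
Indeed, the $B_z$ cover the sample space and the $B_z^*$ are disjoint. Summing over $z$ shows that some $B_z^*$ occurs with probability at least $1-R^{-1/2}-O(n^{-1})$, and we take that $z$ as $\hat z$.

\emph{Step 2: the perturbation.} Fix $z\in\GG$. Its \emph{strips} are those intervals $(t_l-w,t_l+w)$ that lie in $\TT$. Let $N_j^\circ$ count the events of bin $j$ outside the strips. Put $\Delta_j=\log(N_j^\circ/N_{j-1}^\circ)$, with $\Delta_j=0$ if a count vanishes.

Consider a strip with $l\equiv j$. If $\Delta_j\ge0$, reflect each event in its left half about $t_l$, independently with probability $\nu$. If $\Delta_j<0$, do the same with the right half. Let $\PP^z$ be the law of the resulting process.

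The data outside the strips are unchanged. Given these data, the new process on the strips is Poisson with intensity $\lambda_0(1+O(\nu))$. The strips have total length $O(nmw)$. By \eqref{eq:bern}, under $\PP^z$,
\[
\log\frac{d\PP^z}{d\PP}\prec\nu\sqrt{nmw}+\nu+\nu^2nmw\lesssim1/R .
\]
Thus $\PP^z(B_z^*)\le(1+R^{-1/2})\PP(B_z^*)+O(n^{-A})$. We will show that w.o.p., for all $z'\in\GG\setminus\{z\}$, the perturbation increases $\ell(z)-\ell(z')$ by at least
\begin{equation}\label{eq:gain}
c\,\frac HR\Big(\frac{d(z,z')}w\wedge1\Big).
\end{equation}
This implies $\PP(B_z)\le\PP^z(B_z^*)+O(n^{-A})$, and hence \eqref{eq:goal}.

\emph{Step 3: the jumps.} For $z'\in\GG$, let $\Delta_j'=\log(N_j'/N_{j-1}')$ be computed from the full, unperturbed counts of $z'$. We claim that
\begin{gather}
\Delta_j'\prec b,\qquad \Delta_j'-\Delta_j\prec bR^{-49}\quad\text{if }d(z,z')\le Rw,\label{eq:j1}\\
\sum_j|\Delta_j|\gtrsim mb\quad\text{w.o.p.}\label{eq:j2}
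\end{gather}
The first bound follows from \eqref{eq:mu} and \eqref{eq:bern}. For the second, \eqref{eq:avg} shows that $N_j^\circ$ has mean $\mu_j^\circ=n(h-2w\omega)(\Lambda_{\delta,h}(x_j)+O(w))$. So the logarithms of $\mu_j^\circ/\mu_{j-1}^\circ$ and $\mu_j'/\mu_{j-1}'$ differ by $O(Rw)$, which is $O(bRmw)$. The sets counted by $N_j^\circ$ and $N_j'$ differ by a set of length $O(nRw)$, so
\[
N_j'/\mu_j'-N_j^\circ/\mu_j^\circ\prec(nh)^{-1/2}\sqrt{Rmw}.
\]
Now \eqref{eq:j1} follows from \eqref{eq:sc}.

As $\lambda_0$ is not constant, $|\log(\mu_j^\circ/\mu_{j-1}^\circ)|\gtrsim h$ for a fixed proportion of the indices $j$. For these, the central limit theorem gives $\PP(|\Delta_j|\ge cb)\ge c$. The $\Delta_j$ with pairwise nonadjacent indices are independent, and $m$ is at least a power of $n$. Hoeffding's inequality gives \eqref{eq:j2}.

\emph{Step 4: the effect on $\ell$.} A reflected event crosses at most one boundary of $z'$. Let $Y_j'$ be the net number of events carried from bin $j-1$ to bin $j$ of $z'$. Then $Y_j'\prec\nu nw+1$, and the total number of reflected events is $O_\prec(\nu nmw)$. The change in $\sum_j\log N_j'!$ is
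\[
T(z')+O_\prec\Big(\frac1{nh}\sum_jY_j'^2\Big),\qquad T(z')=\sum_j\Delta_j'Y_j' .
\]
The remainder is $O_\prec(1)$, since $(\nu nw+1)\nu nmw/(nh)\lesssim mw+\sqrt{mw}\,m/\sqrt n$. The total count is unchanged and $L_0$ cancels. So $\ell(z)-\ell(z')$ increases by $T(z)-T(z')+O_\prec(1)$.

\emph{Step 5: nearby competitors.} Suppose $d=d(z,z')\le Rw$. An event reflected about $t_l$ crosses $t_l'$ exactly when its distance to $t_l$ exceeds $|t_l'-t_l|$. It then crosses $t_l'$ in the same direction as $t_l$, and it can cross no other boundary of $z'$.

Let $U_j$ count the reflected events in strips with $l\equiv j$, and let $U_j'$ count those among them that do \emph{not} cross $t_l'$. By \eqref{eq:j1} and \eqref{eq:sc},
\[
T(z)=\sum_j|\Delta_j|U_j+O_\prec(HR^{-50}),\qquad
T(z)-T(z')=\sum_j|\Delta_j|U_j'+O_\prec(HR^{-50}).
\]
Given the data outside the strips, the $U_j$ are independent Poisson variables with means of order $\nu nw$. The $U_j'$ are independent Poisson variables with means of order
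\[
\nu\sum_{l\equiv j}\big(|t_l'-t_l|\wedge w\big)\gtrsim\nu n(d\wedge w),
\]
by \eqref{eq:aff}. By \eqref{eq:j2}, the conditional means of the two weighted sums are w.o.p.\ at least $cH/R$ and $c(H/R)(d/w\wedge1)$, respectively. For $z'\ne z$ the latter is at least $cHR^{-7}$. By \eqref{eq:bern}, both sums deviate from their conditional means by $O_\prec(b\sqrt{\nu nmw}+b)=O_\prec(\sqrt H)$, and $\sqrt H\le HR^{-25}$. This proves \eqref{eq:gain} for nearby $z'$. It also shows that $T(z)\gtrsim H/R$ w.o.p.

\emph{Step 6: distant competitors.} Suppose $d(z,z')>Rw$. We show that the fraction of strips containing a boundary of $z'$ is $O(n^{-\gamma})$.

First let $m'=m$. By \eqref{eq:aff}, strip $l$ contains such a boundary only if $a_0+a_1t_l/n$ is within $w$ of $(h/\omega')\ZZ$. If $|a_1|\le|a_0|$ this never happens, since the modulus of that number lies between $cRw$ and $3h/(4\omega')$. Otherwise $|a_1|\gtrsim Rw$. The numbers then form an arithmetic progression with step at most $w$ and range of order $|a_1|$. The fraction is therefore $O((1+m|a_1|)w/|a_1|)=O(1/R)$.

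Now let $m'\ne m$. The condition requires $m'(\omega't_l+\phi')$ to be within $O(mw)$ of an integer. Over $m$ consecutive values of $l$, this number equals $m'l/m$ plus a constant plus $O(m/n)$, and $m/n\le mw$. Modulo $1$, the values $m'l/m$ cover evenly a lattice of spacing $\gcd(m,m')/m\le|m-m'|/m\le n^{-\gamma}$. The fraction is therefore $O(mw+n^{-\gamma})$.

In both cases \eqref{eq:j1} gives $T(z')\prec b(n^{-\gamma}\nu nmw+1)$. This is negligible compared with $T(z)\gtrsim H/R$, which proves \eqref{eq:gain}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:p1}

On scales below $r$ the drift is negligible and the increments of $\ell$ are nearly stationary in $\delta$. By Lemma \ref{lem:iso}, only one of many windows can come close to the maximum. It is then unlikely to be the window around the truth.

\begin{lemma}\label{lem:esc}
Let $\MM$ be a block and $\rho=3n^{-\eps}r$. For large $n$, with probability at least $1-4R^{-1/2}$,
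\[
\sup_{m\in\MM,\ |\delta|\le\rho}\ell(z)\le\sup_{m\in\MM}\ell(z)-n^{1/9-\eps}.
\]
\end{lemma}

\begin{proof}
For $i\in\ZZ$ let $V_i=[(3i-1)\rho,(3i+1)\rho]$, and let $\ell_i(N)$ be the supremum of $\ell$ over $m\in\MM$, all $\phi$, and $\delta\in V_i$. Apply Lemma \ref{lem:iso} to the union of $V_1,\dots,V_{\lfloor R\rfloor}$ with $w=n^{-\eps}(r\wedge h)$. This $w$ is allowed because $v(r\wedge h)=(nr^2)^2\ge n^{2/9}$. The gap in that lemma is $\Gamma=nr^2R^{-52}$.

The windows are more than $2w$ apart. So with probability at least $1-2R^{-1/2}$, at most one of the events
\[
F_i=\Big\{\ell_i(N)>\max_{1\le i'\le R}\ell_{i'}(N)-\Gamma\Big\},\qquad1\le i\le R,
\]
occurs. Hence $\sum_i\PP(F_i)\le1+2R^{1/2}$, and we can fix a deterministic $i$ with $\PP(F_i)\le3R^{-1/2}$.

We now transfer this conclusion from $V_i$ to $V_0$. Put $\delta_1=3i\rho$ and $\rho'=R\rho$. Let $\tilde N$ be Poisson with intensity $\tilde\lambda(t)=e^{\delta_1/n}\lambda_0(e^{\delta_1/n}t)$ on $e^{-\delta_1/n}\TT$, and zero elsewhere. Multiplying its event times by $e^{\delta_1/n}$ gives a process $N^*$ with the same law as $N$. The bin counts of $\tilde N$ at $z=(m,\phi,\delta)$ are those of $N^*$ at $z^*=(m,\phi,\delta-\delta_1)$.

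Construct $N$ and $\tilde N$ from the points of a single unit-rate planar Poisson process lying below the two graphs. Their difference is then a signed Poisson process with intensity $|\tilde\lambda-\lambda_0|$. This intensity is bounded, and is $O(\rho')$ outside a set of length $O(\rho')$.

Let $|\delta|\lesssim\rho'$, and mark by a tilde the quantities belonging to $\tilde N$. By \eqref{eq:mu} and \eqref{eq:bern}, $\tilde\mu_j/\mu_j=1+O(\rho')$ and $\tilde\xi_j-\xi_j\prec\sqrt{nh\rho'}+1$. Up to a random term that does not depend on $z$, the difference $G(z^*;N^*)-G(z;N)$ equals
\[
\sum_j\tilde\xi_j\log\frac{\tilde\mu_j}{\mu_j}+(\tilde W-W)(g_z-g_0)+\big(\tilde Q(z)-Q(z)\big).
\]
By \eqref{eq:bern} and \eqref{eq:hoef}, the three terms are respectively
\[
O_\prec(\sqrt n\rho'),\qquad O_\prec\big(\sqrt{n\rho'}(h+\rho')+1\big),\qquad O_\prec\big(\sqrt{m\rho'}+1\big).
\]
Lemma \ref{lem:exp}(i) gives $D(z^*)-D(z)\prec n\rho'^2+1$. Since $\rho'\le r$, we conclude that, up to a term not depending on $z$,
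\[
\ell(z^*;N^*)-\ell(z;N)\prec n\rho'^2+\sqrt{vhr}+1\lesssim nr^2\big(R^{-198}+\sqrt{r\vee h}+n^{-1/9}\big).
\]
As $r\vee h\le n^{-1/k+o(1)}$ and $\eps<1/(100k)$, the right side is $O(\Gamma/R)$. Thus w.o.p., for all $1\le i'\le R$,
\[
\ell_{i'-i}(N^*)-\ell_0(N^*)\ge\ell_{i'}(N)-\ell_i(N)-\Gamma/2 .
\]
Outside $F_i$, the right side is at least $\Gamma/2\ge n^{1/9-\eps}$ for some $i'$. Since $N^*$ has the law of $N$, the lemma follows.
\end{proof}

The support of $(\pi_m)$ is a union of $O(n^\gamma\log n)=o(R^{1/2})$ blocks. With probability tending to one, Lemma \ref{lem:esc} therefore holds for all of them. Together with Lemma \ref{lem:exp}(iii), it gives $\ell(z)\le\sup\ell-n^{1/9-\eps}$ whenever $|\delta|\notin[n^{-\eps}r_n(m),n^\eps r_n(m)]$. Since $\eps$ is arbitrarily small and $1/9-\eps>1/10$, the first two assertions of the theorem follow from \eqref{eq:post}.

Suppose now that the support is a single block. Apply Lemma \ref{lem:iso} with $V=[-Rr,Rr]$ and $w=n^\eps/v$, so that the gap is $R^{48}$. By Lemma \ref{lem:exp}(iii) and \eqref{eq:post}, with probability tending to one there is a $\hat\delta$ with
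\begin{equation}\label{eq:frz}
\Pi\big(|\delta-\hat\delta|>2n^\eps/v\mid N\big)\le\exp(-R).
\end{equation}
As $\Omega$ is bounded, this gives $s_n\lesssim n^{\eps-1}/v$, and the last assertion follows. \qed

\subsection{Proof of Theorem \ref{thm:hist}}\label{sec:p2}

We show that the posterior concentrates on one block. Take $k=3$ and $m_1=\lfloor(n/\log n)^{1/3}\rfloor$. Lemma \ref{lem:exp} at $m=m_1$ and $\delta=0$ gives $\sup\ell\ge-Cm_1\log n$ w.o.p. Hence $\int e^{L-L_0}d\Pi\ge\exp(-Cm_1\log n)$ w.o.p.

The set $\{m>\sqrt n\}$ has prior mass at most $e^{-c\sqrt n}$, and $\EE e^{L-L_0}\le1$ for every parameter. By Markov's inequality, with probability tending to one this set contributes at most $e^{-c\sqrt n/2}$ to the posterior mass, and to the posterior density of $\omega$ at $1$.

Let $m\le\sqrt n$. Each period contains an interval of fixed length on which $|\lambda_0'|\ge c$, and $f_z$ has $O(m)$ pieces there. A piece of length $x$ contributes at least $cx^3$ to $\int(f_z-\lambda_0)^2$. By convexity, $\int_\TT(f_z-\lambda_0)^2\gtrsim n/m^2$. Lemma \ref{lem:exp}, \eqref{eq:K} and \eqref{eq:bern} now give, w.o.p.,
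\[
\ell(z)\le-c\big(n/m^2+m\log n\big).
\]
So $\ell(z)\le\sup\ell-n^{1/3}$ unless $m\in[cm_1,Cm_1]$.

All integers in this range are admissible and satisfy $\sqrt{vh}\prec n^{1/6}$. For them, Lemma \ref{lem:exp}(i)--(ii) gives $\sup_{\phi,\delta}\ell(z)=-\Phi(m)+O_\prec(n^{1/6})$, where
\[
\Phi(x)=\frac{nI}{24x^2}+\frac x2\log\frac nx+\kappa_1x+\kappa_2x\log x .
\]
Here $\kappa_1$ is a constant, and $\kappa_2$ is $1$ for the Poisson prior and $0$ otherwise. On the range, $\Phi''\gtrsim n^{-1/3}$ and $|\Phi'|\lesssim\log n$. Let $x^*$ minimise $\Phi$ there. If $|m-x^*|>n^{3/10}$, then $\Phi(m)-\Phi(x^*)\gtrsim n^{4/15}$, and so $\ell(z)\le\sup\ell-cn^{4/15}$ w.o.p.

The remaining integers form a block. On it, $v=n^{2/3+o(1)}$ and $r=n^{-4/9+o(1)}$. By \eqref{eq:post}, all other $m$ together contribute at most $\exp(-n^{1/4})$ to the posterior mass and to the density at $1$. Theorem \ref{thm:gen} and \eqref{eq:frz}, applied to the prior restricted to the block, give the bounds on $s_n$ and $\hat\omega_n$. They also give the claim about highest posterior density sets.

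By Chebyshev's inequality, an equal-tailed interval of level $1-a$ lies within $\hat\omega_n\pm s_n\sqrt{2/a}$. The other coverage claims follow because $5/3-13/9=2/9$. \qed

\subsection{Proof of Theorem \ref{thm:bvm}}\label{sec:p3}

We first establish contraction, following Ghosal, Ghosh and van der Vaart (2000). Put $\alpha=2$ for equal knots and $\alpha=3$ for free knots. Let
\[
m_1=\lceil n^{1/(2\alpha+1)}\rceil,\qquad m_2=m_1\log^2n,\qquad n\eps_n^2=m_2\log^2n .
\]
On any $m_1$ equally spaced knots there is a spline within $O(m_1^{-\alpha})$ of $\lambda_0$ in the uniform norm, with coefficients within $O(1/m_1)$ of values of $\lambda_0$ (de Boor, 2001, Chapter XII). Given $m=m_1$, free knots are equally spaced with probability at least $m_1^{-2m_1}$. So the set where $\sup_\TT|\lambda(\omega t)-\lambda_0(t)|\le Cm_1^{-\alpha}$ has prior mass at least $\exp(-Cm_1\log n)$. Jensen's and Chebyshev's inequalities give $\int e^{L-L_0}d\Pi\ge\exp(-Cm_1\log n)$ with probability tending to one. As $\Pi(m>m_2)\le e^{-cm_2}$, we may restrict to $m\le m_2$.

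Discretise the phase, the coefficients and $\omega$ with spacing $n^{-5}$. This gives a net of logarithmic size $O(m_2\log n)$. The splines have Lipschitz constant $O(m_2^2)$, so passing to the net changes $L$ by $o_P(1)$ uniformly. For $f(t)=\lambda(\omega t)$,
\[
\EE e^{(L-L_0)/2}=\exp\Big(-\frac12\int_\TT\big(\sqrt f-\sqrt{\lambda_0}\big)^2\Big).
\]
By Markov's inequality and a union bound, with probability tending to one, $L-L_0\le-cn\eps_n^2$ whenever $\int_\TT(f-\lambda_0)^2\ge n\eps_n^2$. By Lemma \ref{lem:id}, the posterior therefore concentrates on the product set
\[
\mathcal A_n=\{\lambda:m\le m_2,\ \|\lambda-\lambda_0\|_2\le C\eps_n\}\times\{|\delta|\le C\eps_n\}.
\]

Put $J=m_2$ for equal knots and $J=m_2^2$ for free knots. After subdivision, each $\lambda$ in $\mathcal A_n$ is a polynomial on every cell of a regular grid with spacing of order $1/J$. On each cell, apply the $L^2$ Markov inequality for polynomials to $\lambda$ minus a tangent line of $\lambda_0$. For $g=\log\lambda$ this gives
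\[
\|g'-g_0'\|_2\lesssim\zeta_n:=J\eps_n+1/J=m_1^{-1}n^{o(1)} .
\]
Note that $\zeta_n\ge n^{-1/4}\vee\eps_n$ for large $n$.

Let $u=(\omega-1)/\sigma_n$, so that $|u|\asymp\sqrt n|\delta|$, and let $Z_n=\sigma_nW(tg_0'(t))$. The variance of $Z_n$ tends to one and its integrand is $O(n^{-1/2})$, so $Z_n$ is asymptotically standard normal. Since $q\ge2$, $g$ is absolutely continuous, and
\[
\psi(t):=g(\omega t)-g(t)-(\omega-1)t\,g_0'(t)=\int_0^{(\omega-1)t}\big(g'(t+y)-g_0'(t)\big)\,dy .
\]
It follows that $\int_\TT\psi^2\lesssim u^2\zeta_n^2$ and $\|\psi\|_\infty\lesssim|\delta|^{1/2}\zeta_n\lesssim(1+|u|)\zeta_n^2$. By \eqref{eq:bern},
\[
\PP\Big(|W(\psi)|>\frac{1+|u|}{\log n}\Big)\le2\exp\Big(-\frac c{\zeta_n^2\log^2n}\Big).
\]
The exponent is of order $m_1^2n^{o(1)}$, far larger than $m_2\log n$. A union bound over the net gives $W(\psi)=o_P(1)(1+|u|)$ uniformly on $\mathcal A_n$.

It remains to compute the mean of $L(\lambda,\omega)-L(\lambda,1)$. The substitution $y=\omega t$ shows that it equals
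\[
\int_\TT g(y)\big(\lambda_0(y/\omega)-\lambda_0(y)\big)\,dy+O(|\delta|).
\]
By Taylor's formula and \eqref{eq:avg}, this is
\[
\frac{n\delta^2}{24}\int_0^1g\lambda_0''+O\big(|\delta|+n|\delta|^3\big)=-\frac{u^2}2+o(1+u^2),
\]
because $\int_0^1g\lambda_0''=-I+O(\eps_n)$. Altogether, uniformly on $\mathcal A_n$,
\[
L(\lambda,\omega)=L(\lambda,1)+uZ_n-\frac{u^2}2+o_P(1)(1+u^2).
\]
The prior and the set $\mathcal A_n$ are both products. Integrating out $\lambda$, the posterior density of $u$ on $\mathcal A_n$ is proportional to $\exp(uZ_n-u^2/2+o_P(1)(1+u^2))$, on an interval that increases to the real line. Since $Z_n$ is tight, dominated convergence completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. \emph{Ann. Statist.} 35, 543--574.
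\item Belitser, E., Serra, P. and van Zanten, H. (2013). Estimating the period of a cyclic non-homogeneous Poisson process. \emph{Scand. J. Stat.} 40, 204--218.
\item Belitser, E., Serra, P. and van Zanten, H. (2015). Rate-optimal Bayesian intensity smoothing for inhomogeneous Poisson processes. \emph{J. Statist. Plann. Inference} 166, 24--35. arXiv:1304.6017.
\item B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30, 927--961.
\item Castillo, I. (2007). Semi-parametric second-order efficient estimation of the period of a signal. \emph{Bernoulli} 13, 910--932.
\item Castillo, I. (2012a). A semiparametric Bernstein--von Mises theorem for Gaussian process priors. \emph{Probab. Theory Related Fields} 152, 53--99.
\item Castillo, I. (2012b). Semiparametric Bernstein--von Mises theorem and bias, illustrated with Gaussian process priors. \emph{Sankhy\=a A} 74, 194--221.
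\item Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.
\item Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47, 2140--2171.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\item Golubev, G. K. (1988). Estimating the period of a signal of unknown shape corrupted by white noise. \emph{Probl. Inf. Transm.} 24, 288--299.
\item Gregory, P. C. and Loredo, T. J. (1992). A new method for the detection of a periodic signal of unknown shape and period. \emph{Astrophys. J.} 398, 146--168.
\item Gugushvili, S., van der Meulen, F., Schauer, M. and Spreij, P. (2018). Fast and scalable non-parametric Bayesian inference for Poisson point processes. arXiv:1804.03616.
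\item Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. \emph{Biometrika} 87, 545--557.
\item Jun, S. J., Pinkse, J. and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: improved convergence rates and rate-adaptive inference. \emph{J. Econometrics} 187, 201--216.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Kirichenko, A. and van Zanten, H. (2015). Optimality of Poisson processes intensity learning with Gaussian processes. \emph{J. Mach. Learn. Res.} 16, 2909--2919.
\item Loredo, T. J. (2012). Sines, steps and droplets: semiparametric Bayesian modeling of arrival time series. arXiv:1201.4114.
\item Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 105--113.
\item Serra, P. (2026). A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.
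\item Ta-Shma, N. (2015). A simple proof of the isolation lemma. \emph{Electronic Colloquium on Computational Complexity}, TR15-080.
\item Vere-Jones, D. (1982). On the estimation of frequency in point-process data. \emph{J. Appl. Probab.} 19A, 383--394.
\end{list}

\end{document}
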